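# Superlogarithmic hardness of requirement cut and higher-order correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**
Weighted correlation clustering on graphs has an $O(\log n)$-approximation algorithm. With higher-order constraints, the known algorithms lose either a second logarithm or a factor linear in the size of the constraints. We prove lower bounds for both kinds of loss. Let $N$ be the instance size, fix $0<\epsilon<1$, and assume that NP has no quasi-polynomial-time algorithms. Our main result is that requirement cut, where each group of nodes in a graph must meet a prescribed number of clusters, cannot be approximated within $\log^{3/2-\epsilon}N$. The previous bounds were $\Omega(\log N)$ and $O(\log^2N)$. An $O(\log N)$-approximation is excluded already if $\mathrm P\ne\mathrm{NP}$. When each constraint asks that one of several node pairs be separated, we prove a nearly tight bound of $\log^{2-\epsilon}N$, even on series-parallel graphs. For correlation clustering on hypergraphs of rank $r$, we exclude the factor $r^{1-\epsilon}2^{\log^{1-\epsilon}N}$, so the exponent of $k$ in Fukunaga's $O(k\log n)$-approximation is optimal. Finally, under the Unique Games Conjecture, Steiner multicut has no $O(\log N)$-approximation unless $\mathrm P=\mathrm{NP}$.

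**Keywords** Correlation clustering · Requirement cut · Steiner multicut · Hardness of approximation

## 1 Introduction

### 1.1 Problem formulation

This paper studies the limits of approximation for clustering under higher-order constraints. An instance of *hypergraph correlation clustering* has $n$ nodes and a family of weighted hyperedges, each of which is positive or negative. A *clustering* is a partition of the nodes. It *splits* a node set if that set meets at least two clusters. The task is to minimize the weight of the split positive hyperedges plus the weight of the unsplit negative ones. We write $k$ and $k'$ for the largest sizes of a negative and a positive hyperedge, and call $r=\max\{k,k'\}$ the *rank*.

Most of our results concern the case where the positive hyperedges form a graph. We then minimize the weight of the split edges subject to negative constraints of one of three kinds.

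- *Steiner multicut:* each constraint is a node set that must be split.
- *Requirement cut:* each constraint is a node set that must meet at least a specified number of clusters.
- *Disjunctive multicut:* each constraint is a list of node pairs, at least one of which must be split.

The first problem is a special case of the other two. The usual formulations by edge deletion are equivalent to these, because refining clusters into connected components costs nothing. Each problem also has a *soft* version, in which a violated constraint is charged its weight. Soft Steiner multicut is hypergraph correlation clustering with $k'=2$. Our lower bounds hold for both versions.

Throughout, $N$ is the total number of nodes, positive hyperedges and negative constraints.

### 1.2 Motivation

Higher-order correlation clustering arose in image segmentation (Kim et al. 2011; Kappes et al. 2016). Fukunaga (2019) gave an $O(k\log n)$-approximation for it. He also observed that expanding positive hyperedges into graphs loses a factor of order $k'$, and suggested that other transformations would be unlikely to avoid this loss. These results lead to a basic question: how much harder is higher-order clustering than pairwise clustering, for which the factor $O(\log n)$ is achievable?

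For general hypergraphs, the question is whether the dependence on the rank must be linear. When the positive part is a graph, tree embeddings remove this dependence but introduce a second logarithm. The question then is whether a single logarithm suffices. It is best known for requirement cut, where the approximation factor is $O(\log^2N)$ (Nagarajan and Ravi 2010; Gupta et al. 2010) and the lower bound is the $\Omega(\log N)$ inherited from set cover. Mallek and Simonov (2025) describe single-logarithmic approximation as a continuing goal, and achieve it on special graph classes.

Disjunctions are suggested by Fukunaga's linear program. It represents a negative hyperedge $\{v_1,\dots,v_k\}$ only through the list of pairs $v_1v_2,\dots,v_{k-1}v_k$, and the same constraint makes sense for any list of pairs.

### 1.3 Contributions

Let QP be the class of problems solvable in deterministic quasi-polynomial time, and fix $0<\epsilon<1$.

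Our main result (Theorem 2) is that requirement cut has no $O(\log N)$-approximation unless $\mathrm P=\mathrm{NP}$, and no $\log^{3/2-\epsilon}N$-approximation unless $\mathrm{NP}\subseteq\mathrm{QP}$. To our knowledge, this is the first superlogarithmic lower bound for the problem.

The proof starts from hard instances of hypergraph correlation clustering. These show that the latter problem has no $r^{1-\epsilon}2^{\log^{1-\epsilon}N}$-approximation unless $\mathrm{NP}\subseteq\mathrm{QP}$ (Theorem 1). Under this assumption, neither the factor $k$ of Fukunaga's algorithm nor the factor $k'$ of the reduction to graphs can be replaced by a smaller power, even at the expense of arbitrary polylogarithmic factors.

We then remove the positive hyperedges. A graph gadget simulates them, but adds a large constant to the cost, which hides the gap. We substitute the gadget into its own edges, so that the constant is paid once while the gap accumulates over all levels. The resulting size is exponential in a power of the rank, which is affordable for polylogarithmic rank.

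The same framework gives two further results. For disjunctive multicut, the factor $O(\log^2N)$ is achievable and $\log^{2-\epsilon}N$ is not, even on series-parallel graphs, unless $\mathrm{NP}\subseteq\mathrm{QP}$ (Theorem 3). For Steiner multicut, the Unique Games Conjecture and $\mathrm P\neq\mathrm{NP}$ together exclude an $O(\log N)$-approximation (Theorem 4). Only this last result uses the conjecture.

### 1.4 Organization

Earlier work is reviewed in Sect. 2. Section 3 states the known results that we use and develops the common part of the reductions. Sections 4–7 treat general hypergraphs, requirement cut, disjunctive multicut and Steiner multicut, in that order. Section 8 discusses the remaining gaps.

## 2 Related work

### 2.1 Correlation clustering and cut problems

Correlation clustering is due to Bansal et al. (2004). On weighted graphs it has an $O(\log n)$-approximation (Charikar et al. 2005; Demaine et al. 2006), and a constant factor is unique-games hard (Chawla et al. 2006). Complete hypergraphs with probability weights were studied by Gleich et al. (2018) and Li et al. (2018). Our instances are not of that form.

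General hypergraph correlation clustering contains hypergraph vertex cover, which is hard within $k-1-\epsilon$ for constant $k\geq 3$ (Dinur et al. 2005). That bound says nothing about algorithms that may also lose a logarithmic factor. The problem also contains red-blue set cover, which is hard within $2^{\log^{1-\epsilon}N}$ (Carr et al. 2000; Dinur and Safra 2004). Those reductions do not determine the exponent of the rank.

Klein et al. (1997) gave an $O(\log^3N)$-approximation for Steiner multicut. Nagarajan and Ravi (2010) introduced requirement cut and obtained $O(\log^2N)$ for both problems. With $g$ constraints, Gupta et al. (2010) obtained $O(\log n\log g)$ in general and the tight bound $\Theta(\log g)$ on trees. We take the name disjunctive multicut from Osipov and Wahlström (2023), who studied a parameterized version.

### 2.2 Techniques

Recursive edge substitution is a standard source of embedding lower bounds (Gupta et al. 2004; Lee and Raghavendra 2010). Gupta et al. (2013) used it, with demands at every level, to prove constant-factor hardness of sparsest cut on graphs of bounded treewidth. Section 5 uses their scheme of sharing one cut among all levels. The new ingredients there are a gadget that transfers an unbounded gap from hypergraphs, and a way of combining the demands into requirements that can all be met.

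Section 6 adapts the branching-process idea behind the $\log^{2-\epsilon}n$ hardness of group Steiner tree (Halperin and Krauthgamer 2003), with test sets in the style of Lund and Yannakakis (1994). Lemma 4 is analogous to the multiplicativity of fractional covers (Lovász 1975). Multiplicative relaxations also underlie the work of Dinur and Steurer (2014).

## 3 Preliminaries

### 3.1 Notations

All reductions are deterministic and start from a 3SAT formula $\varphi$ of length $M$. Approximation algorithms are understood to run in polynomial time. For randomized algorithms, P and QP should be replaced by their bounded-error analogues.

Graphs may have parallel edges, and families may have repeated members. We write $w(\mathcal C)$ for the weight of the positive edges split by a clustering $\mathcal C$, and $\mathbf 1(\cdot)$ for the indicator of an event. Logarithms are to base 2, except for $\ln$.

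The *value* of a constraint satisfaction problem (CSP) is the largest fraction of its constraints that one assignment satisfies. A *label cover* instance is a CSP on a bipartite graph with edge set $\mathcal E$ and label set $[q]=\{1,\dots,q\}$. Each edge $f=yz$ has a map $\pi_f:[q]\to[q]$, and a labeling $\sigma$ satisfies $f$ if $\pi_f(\sigma(y))=\sigma(z)$. For a vertex $x$ of such an instance, put $p_x=\deg(x)/(2|\mathcal E|)$.

### 3.2 Known results

**Fact 1** (Minzer and Zheng 2025, Theorem 1.4) *Fix an integer $a\ge2$ and $\eta>0$, and let $R$ be sufficiently large. For CSPs with alphabet $[R]$ and $a$ distinct variables per constraint, it is NP-hard to distinguish value at least $3/4$ from value at most $R^{-(a-1-\eta)}$.*

**Fact 2** (Arora et al. 1998; Raz 1998) *Given $\varphi$ and $0<\eta\le1/2$, one can construct in time $M^{O(\log(1/\eta))}$ a label cover instance whose value is 1 if $\varphi$ is satisfiable, and at most $\eta$ otherwise.*

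**Fact 3** (Raz and Safra 1997; see also Dinur and Steurer 2014) *There are a constant $c_0>0$ and a polynomial-time reduction from $\varphi$ to a set cover instance and an integer $\tau\geq1$ with the following property. If $\varphi$ is satisfiable, some cover has at most $\tau$ sets. Otherwise, every cover has at least $c_0\tau\log M$ sets.*

Consider a tree whose leaves are the nodes of a weighted graph. Each tree edge defines a bipartition of these nodes. Its *price* is the weight of the graph edges crossing the bipartition.

**Fact 4** (Räcke 2008) *One can compute in polynomial time a distribution over polynomially many such trees with the following property. For every node set $A$, the expected minimum price of a set of tree edges separating $A$ from the other leaves is $O(\log n)$ times the weight of the graph edges leaving $A$.*

### 3.3 Overview of our reductions

We handle the three cut problems together. A *clause* is a family of node sets. A clustering *satisfies* it if at least one member is split. A *clause instance* is a weighted graph with a family $\mathcal Q$ of clauses, and its optimum is the least $w(\mathcal C)$ among clusterings satisfying all clauses. We use three types of instances.

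- In a *rooted* instance, one node belongs to every member of every clause. A clause is then satisfied exactly when its union is split, so this is a Steiner multicut instance.
- In a *scattered* instance, the nodes are divided into pieces with no edges between them. Each member of a clause lies within a piece, and different members of a clause lie in different pieces.
- In a *pairwise* instance, every member has two nodes. This is a disjunctive multicut instance.

A scattered instance becomes a requirement cut instance with the same optimum if we require the union of each clause $Q$ to meet at least $|Q|+1$ clusters. Indeed, meeting this requirement forces some member to be split. Conversely, refining a clustering by the pieces does not change its cost, and afterwards every satisfied clause meets its requirement.

A *certificate* is a function $\nu:\mathcal Q\to\mathbb R_{\ge0}$ such that
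$$\sum_{Q\text{ satisfied by }\mathcal C}\nu(Q)\le w(\mathcal C)\qquad\text{for every clustering }\mathcal C.$$
Its *value* $\sum_Q\nu(Q)$ is a lower bound on the optimum.

Suppose that a reduction outputs an instance and a number $\alpha>0$, and that the optimum is at most $\alpha$ when $\varphi$ is satisfiable. The reduction has *gap* $\gamma$ if the optimum is at least $\gamma\alpha$ when $\varphi$ is unsatisfiable. It has *certified gap* $\gamma$ if, in that case, a certificate of value at least $\gamma\alpha$ exists. The reduction need not compute the certificate. Giving each negative constraint weight at least $\gamma\alpha$ transfers a gap to the soft version.

Our first lemma produces certificates. It is stated for a general cost function.

**Lemma 1** *Let $I$ be finite, and let $c:2^I\to\mathbb R_{\ge0}$ be subadditive with $c(\emptyset)=0$. Let $\lambda$ be a probability distribution on a family $\mathcal X$ of subsets of $I$. Suppose that $c(S)\ge\beta>0$ whenever $S$ meets a $\lambda$-random member with probability at least $1/2$. Then there is $\nu:\mathcal X\to\mathbb R_{\ge0}$ with $\sum_X\nu(X)\ge\beta/2$ and*
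$$\sum_{X:\,X\cap S\ne\emptyset}\nu(X)\le c(S)\qquad\text{for every }S\subseteq I.\tag{1}$$

*Proof* Let $\Lambda(S)$ be the probability that $S$ meets a $\lambda$-random member. Choose $S_0$ maximizing $\beta\Lambda(S)-c(S)$, taking $S_0=\emptyset$ if the maximum is zero. Then $c(S_0)<\beta$, so $\Lambda(S_0)<1/2$. Put $\nu(X)=\beta\lambda(X)$ if $X\cap S_0=\emptyset$, and $\nu(X)=0$ otherwise. These numbers sum to at least $\beta/2$. By the choice of $S_0$, the left side of (1) is
$$\beta\Lambda(S_0\cup S)-\beta\Lambda(S_0)\le c(S_0\cup S)-c(S_0)\le c(S).\qquad\square$$

Certificates are useful because a certified gap can be multiplied by the gap of set cover.

**Lemma 2** *Suppose that a reduction to rooted, scattered or pairwise instances has certified gap $\gamma$ and runs within a given time bound $T\ge M$. Then there is a reduction to instances of the same type with gap $c_0\gamma\log T$ and running time $T^{O(1)}$. The constant in the exponent is absolute.*

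*Proof* Let $(G,\mathcal Q)$ and $\alpha$ be the output of the given reduction. Pad $\varphi$ to length $T$ and apply Fact 3, obtaining a ground set $U$, a family $\mathcal S$ and a number $\tau$. Take a disjoint copy $G^A$ of $G$ for each $A\in\mathcal S$. In the rooted case, identify the roots. For $u\in U$ and $Q\in\mathcal Q$, create a clause consisting of the copies of all members of $Q$ in all $G^A$ with $u\in A$. This preserves the type of the instance.

Suppose that $\varphi$ is satisfiable. Choose a cover with at most $\tau$ sets. Use an optimal clustering of $G$ in the corresponding copies, and leave every other copy in one cluster. In the rooted case, merge the clusters containing the root. All new clauses are satisfied, at cost at most $\tau\alpha$.

Suppose that $\varphi$ is unsatisfiable, and let $\nu$ be the certificate. Let $\mathcal C$ satisfy all new clauses. For $Q\in\mathcal Q$, let $\mathcal S_Q$ consist of the sets $A$ for which $\mathcal C$ satisfies the copy of $Q$ in $G^A$. Each $\mathcal S_Q$ covers $U$. Applying the certificate in each copy gives
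$$w(\mathcal C)\ge\sum_{Q\in\mathcal Q}\nu(Q)\,|\mathcal S_Q|\ge\gamma\alpha\cdot c_0\tau\log T.\qquad\square$$

## 4 $r^{1-\epsilon}$-hardness for general hypergraphs

A *key system* consists of a finite set $I$ of *items*, a family of subsets of $I$ called *keys*, and a family $\mathcal X$ of nonempty subsets of $I$ called *groups*. Each key $j$ has a cost $c_j\ge0$. Selecting an item requires buying every key containing it, so the cost of $S\subseteq I$ is
$$c(S)=\sum_{j:\,j\cap S\ne\emptyset}c_j.$$
This function is monotone and subadditive.

A *hitting set* is a set of items that meets every group. A *certificate* for the system is a nonnegative function $\nu$ satisfying (1), and its value is $\sum_X\nu(X)$. The system is *$K$-bounded* if every key and every group has at most $K$ items, and $\sum_jc_j\le K$.

**Lemma 3** *For every $0<\epsilon<1$, there are an integer $K_0\ge2$ and a polynomial-time reduction from 3SAT to $K_0$-bounded key systems with the following property. If $\varphi$ is satisfiable, some hitting set costs at most 1. Otherwise, some certificate has value at least $K_0^{1-\epsilon}$.*

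*Proof* Fix an integer $a\ge3/\epsilon$. Apply Fact 1 with $\eta=1/a$ and a sufficiently large constant $R$, obtaining a CSP with $m$ constraints. Put
$$\kappa=\lceil4R^{1+1/a}\rceil,\qquad\ell=R^{1-2/a},\qquad z=\lceil\log R\rceil.$$

*Construction.* An *ordinary item* is a constraint together with a satisfying assignment of its variables. If there are more than $mR^{1+1/a}$ such items, a random assignment shows that the value exceeds $R^{-(a-1-1/a)}$. Then $\varphi$ is satisfiable, and we output a system with one item, one group and no keys. Otherwise, at most $m/4$ constraints have more than $\kappa$ items. We discard all items of those constraints.

Let $d_x$ be the number of constraints containing the variable $x$, so that $\sum_xd_x=am$. Let $I_{x,b}$ be the set of remaining items that give $x$ the value $b$. For each of the $|I_{x,b}|^\kappa$ sequences of $\kappa$ items from $I_{x,b}$, create a key consisting of its entries. Divide the cost $d_x/(am)$ equally among these keys. If $I_{x,b}\neq\emptyset$, their contribution to $c(S)$ is
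$$\frac{d_x}{am}\left(1-\Bigl(1-\frac{|S\cap I_{x,b}|}{|I_{x,b}|}\Bigr)^{\kappa}\right).\tag{2}$$

For each of the $m^z$ sequences of $z$ constraints, create a group. It contains all remaining items of those constraints and one new *spare item*. Each spare item forms a singleton key of cost $R/m^z$. All keys and groups have at most $K_0:=z\kappa+1$ items, and the total key cost is at most $2R$. The construction takes polynomial time because $\kappa$ and $z$ are constants.

*The satisfiable case.* Select all ordinary items that agree with an optimal assignment. They involve one value of each variable, so they cost at most 1 by (2). They include items of at least $m/2$ constraints, and hence miss at most a $2^{-z}\le1/R$ fraction of the groups. Adding the spare items of the missed groups gives a hitting set of cost at most 2.

*The unsatisfiable case.* First let $S$ consist of ordinary items, at most one per constraint, and put $s_{x,b}=|S\cap I_{x,b}|$. Call the value $b$ *frequent* for $x$ if
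$$s_{x,b}>d_x/\ell\qquad\text{or}\qquad|I_{x,b}|>\kappa d_x/\ell.$$
Since $\sum_bs_{x,b}\le d_x$ and $\sum_b|I_{x,b}|\le\kappa d_x$, each variable has at most $2\ell$ frequent values.

Give each variable an independent, uniformly random frequent value, or any value if it has none. An item all of whose values are frequent agrees with this assignment with probability at least $(2\ell)^{-a}$. The bound on the value of the CSP therefore shows that $S$ contains at most
$$(2\ell)^aR^{-(a-1-1/a)}m=2^aR^{-1+1/a}m$$
such items.

Every other item of $S$ is counted by some $s_{x,b}$ with $b$ not frequent for $x$. For such a pair, $\kappa s_{x,b}/|I_{x,b}|\ge\ell s_{x,b}/d_x$, and the right side is at most 1. Since $1-e^{-y}\ge y/2$ for $0\le y\le1$, the contribution (2) is at least $\ell s_{x,b}/(2am)$. Summing gives
$$c(S)\ge\frac{\ell}{2a}\left(\frac{|S|}{m}-2^aR^{-1+1/a}\right).\tag{3}$$

Now let $S$ be any set that meets at least half of the groups. If its spare items meet at least a quarter of the groups, then $c(S)\ge R/4$. Otherwise its ordinary items meet at least a quarter of them. By the union bound, these items come from at least $m/(4z)$ constraints. Keep one item for each such constraint and apply (3). For sufficiently large $R$, both cases give $c(S)\ge\ell/(16az)$. Lemma 1 yields a certificate of value at least $\ell/(32az)$.

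Finally, halve all costs. The system is $K_0$-bounded, the hitting set costs at most 1, and the halved certificate has value at least $R^{1-2/a}/(64az)$. Since $(1+1/a)(1-\epsilon)<1-2/a$, this is at least $K_0^{1-\epsilon}$ for sufficiently large $R$. $\square$

The next lemma raises the gap from a constant to a growing function, with no loss in the exponent.

**Lemma 4** *For every $K=K_0^u$ with integer $u\geq1$, Lemma 3 holds with $K$ in place of $K_0$ and with running time $M^{O(\log K)}$.*

*Proof* Define the product of two key systems as follows. Its item set is $I_1\times I_2$, its keys are the sets $j_1\times j_2$ with costs $c_{j_1}c_{j_2}$, and its groups are the sets $X_1\times X_2$. Sizes and total costs multiply. The product of two hitting sets is a hitting set, and its cost is the product of their costs.

Let $\nu_1,\nu_2$ be certificates and let $S\subseteq I_1\times I_2$. Then
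$$\begin{aligned}
c(S)&=\sum_{j_1}c_{j_1}\sum_{j_2}c_{j_2}\,\mathbf 1\bigl(S\cap(j_1\times j_2)\ne\emptyset\bigr)\\
&\ge\sum_{j_1}c_{j_1}\sum_{X_2}\nu_2(X_2)\,\mathbf 1\bigl(S\cap(j_1\times X_2)\ne\emptyset\bigr)\\
&\ge\sum_{X_1}\sum_{X_2}\nu_1(X_1)\nu_2(X_2)\,\mathbf 1\bigl(S\cap(X_1\times X_2)\ne\emptyset\bigr).
\end{aligned}$$
The first inequality applies (1) to the projection of $S\cap(j_1\times I_2)$ onto $I_2$. The second applies it to the projection of $S\cap(I_1\times X_2)$ onto $I_1$. Thus certificates multiply as well. Take the $u$-th power of the system from Lemma 3. $\square$

**Theorem 1** *Let $0<\epsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, hypergraph correlation clustering has no $r^{1-\epsilon}2^{\log^{1-\epsilon}N}$-approximation algorithm.*

*Proof* Apply Lemma 4 with $\epsilon/2$ in place of $\epsilon$, and with $u=\lceil\log^{1/\epsilon}M\rceil$. This takes quasi-polynomial time. The nodes of our instance are the items and a new node $t$. Each key $j$ gives a positive hyperedge $j\cup\{t\}$ of weight $c_j$. Each group $X$ gives a negative hyperedge $X\cup\{t\}$ of weight $K$. Hence $r\le K+1$.

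Given a clustering, let $S$ be the set of items outside the cluster of $t$. A hyperedge is split exactly when it meets $S$. The optimum is therefore at most 1 if $\varphi$ is satisfiable, and at least $K^{1-\epsilon/2}$ otherwise.

We have $\log N=O(u\log M)=O(u^{1+\epsilon})$, so $\log^{1-\epsilon}N=o(u)$. Consequently $r^{1-\epsilon}2^{\log^{1-\epsilon}N}\le K^{1-\epsilon+o(1)}$, and an algorithm with this guarantee would distinguish the two cases. $\square$

## 5 $\log^{3/2-\epsilon}N$-hardness for requirement cut

Take a $K$-bounded key system from Lemma 4, and put $h=K^2$. Then $\sum_jc_j|j|\le h$. By adding an item that belongs to no group, together with a singleton key of suitable cost, we may assume
$$\sum_jc_j|j|=h.$$
This affects neither the hitting set nor the certificate.

We first define a graph $H$. It has two terminals $s$ and $t$, a node for each key, and a node for each item. Its edges are of two kinds.

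- For every key $j$ and every item $v\in j$, add a path $s,j,v,t$ made of three new edges, each of weight $c_j/h$. We call this path a *route* of weight $c_j/h$. Its edges are *route edges*.
- For every key $j$, add a *toll edge* $jt$ of weight $c_j/h$.

The weights of the routes sum to 1. Although $H$ is undirected, we order the two ends of each route edge in the direction from $s$ to $t$.

**Lemma 5** *Let $\mathcal C$ be a clustering of $H$, and let $S$ be the set of items outside the cluster of $t$. Then*
$$w(\mathcal C)\ge\mathbf 1(\mathcal C\text{ splits }\{s,t\})+c(S)/h.$$

*Proof* Denote the indicator by $\chi$. Every route has at least $\chi$ split edges, which accounts for weight $\chi$. Consider a key $j$ containing an item $v\in S$. If $j$ is outside the cluster of $t$, its toll edge is split. Otherwise both $jv$ and $vt$ are split, so the route $s,j,v,t$ has at least $2\ge\chi+1$ split edges. In either case we find additional weight $c_j/h$ on edges created for $j$. Different keys use different edges. $\square$

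Next we substitute $H$ into itself. Let $G_0$ consist of one route edge $st$ of weight 1. For $i=0,\dots,h-1$, obtain $G_{i+1}$ from $G_i$ by replacing each route edge $e$ with a copy $H_e$ of $H$. The terminals of $H_e$ are the ends of $e$, in order, and its weights are multiplied by $w(e)$. Toll edges are kept and never replaced.

Let $E_i$ be the set of route edges of $G_i$. An edge of $E_i$ is specified by a sequence $P$ of $i$ routes of $H$ and a vector $\theta\in\mathbb Z_3^i$ that selects one edge on each route. We denote it by $e(P,\theta)$. Its weight $w(P)$ is the product of the weights of the routes, and $\sum_Pw(P)=1$ for each length $i$.

For $e\in E_i$ with $i<h$ and a group $X$, let $X_e$ be the copy of $X\cup\{t\}$ in $H_e$. It is a set of nodes of $G_h$.

**Lemma 6** *If $\nu$ is a certificate for the key system, every clustering $\mathcal C$ of $G_h$ satisfies*
$$w(\mathcal C)\ge\frac1h\sum_{i=0}^{h-1}\sum_{e\in E_i}\sum_{X\in\mathcal X}w(e)\,\nu(X)\,\mathbf 1(\mathcal C\text{ splits }X_e).$$

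*Proof* Let $w_i$ be the weight of the edges of $G_i$ split by $\mathcal C$. Let $S_e$ be the set of items whose copies in $H_e$ lie outside the cluster of the terminal $t$ of $H_e$. Lemma 5, applied to each $H_e$, gives
$$w_{i+1}\ge w_i+\frac1h\sum_{e\in E_i}w(e)\,c(S_e).$$
The set $X_e$ is split exactly when $X$ meets $S_e$. Apply (1) to each $S_e$ and sum over $i$. $\square$

**Lemma 7** *If the key system has a hitting set of cost at most 1, then $G_h$ has a clustering of cost at most 2 with the following property. For every sequence $P$ of fewer than $h$ routes, there is a vector $\theta$ such that $X_{e(P,\theta)}$ is split for every group $X$.*

*Proof* Let $S$ be the hitting set. We construct two clusters $A$ and $B$ level by level, starting with $s\in A$ and $t\in B$. We maintain that every split route edge has its first end in $A$.

If $e$ is not split, put all of $H_e$ in the cluster of its ends. If $e$ is split, put the copies of the items in $S$, and of the keys meeting $S$, in $A$. Put the other new nodes in $B$. Whenever an item is in $A$, so is every key containing it. Hence each route of this $H_e$ passes from $A$ to $B$ exactly once and never returns. Moreover, every $X_e$ is split, because $S$ meets $X$.

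By induction, each $P$ has exactly one $\theta$ for which $e(P,\theta)$ is split. This proves the stated property. It also shows that the split edges of $E_i$ have total weight 1 for every $i$. Thus the split toll edges created at each level have weight $c(S)/h\le1/h$. In $G_h$, the route edges contribute 1 and all toll edges together contribute at most 1. $\square$

The vector $\theta$ in Lemma 7 depends on the hitting set, which the reduction does not know. We therefore ask only that the set for *some* $\theta$ be split. Placing the alternatives in different copies of the graph makes this condition a requirement.

**Lemma 8** *Let $\epsilon$ and $K$ be as in Lemma 4. There is a reduction to scattered instances with certified gap $K^{1-\epsilon}/2$ and running time $M^{O(K^2\log K)}$.*

*Proof* Take disjoint copies $G^b$ of $G_h$, indexed by $b\in\mathbb Z_3^h$. These are the pieces. For each $0\le i<h$, each sequence $P$ of $i$ routes, each group $X$ and each $b\in\mathbb Z_3^h$, create the clause
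$$Q(P,X,b)=\bigl\{\text{the copy of }X_{e(P,\theta)}\text{ in }G^{b+\theta}\ :\ \theta\in\mathbb Z_3^i\bigr\}.$$
Here $\theta$ is extended by zeros when it is added to $b$. The members of a clause lie in different pieces, so the instance is scattered. The key system has size $M^{O(\log K)}$ and there are $h=K^2$ levels, which gives the running time.

If $\varphi$ is satisfiable, use the clustering of Lemma 7 in every piece. It satisfies all clauses and costs at most $\alpha:=2\cdot3^h$.

Otherwise, let $\nu$ be a certificate for the key system of value at least $K^{1-\epsilon}$, and put
$$\nu'\bigl(Q(P,X,b)\bigr)=w(P)\,\nu(X)/h.$$
A piece $G^{b'}$, an edge $e(P,\theta)$ and a group $X$ correspond to exactly one clause, namely $Q(P,X,b'-\theta)$. Summing Lemma 6 over the pieces therefore shows that $\nu'$ is a certificate. Its value is
$$\frac{3^h}{h}\sum_{i=0}^{h-1}\ \sum_{P\text{ of length }i}w(P)\sum_X\nu(X)\ \ge\ 3^hK^{1-\epsilon}.\qquad\square$$

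**Theorem 2** *Requirement cut has no $O(\log N)$-approximation algorithm unless $\mathrm P=\mathrm{NP}$. For every $0<\epsilon<1$, it has no $\log^{3/2-\epsilon}N$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

*Proof* Use Lemma 8 with $\epsilon/2$ in place of $\epsilon$, and then Lemma 2. With $T=M^{O(K^2\log K)}$, we obtain requirement cut instances with gap
$$\tfrac12c_0K^{1-\epsilon/2}\log T.\tag{4}$$
They satisfy $\log N=O(\log T)$, with an absolute implied constant.

Given any constant $C$, a sufficiently large constant $K$ makes (4) exceed $C\log N$. The reduction then runs in polynomial time, which proves the first claim.

For the second claim, let $K$ be the smallest power of $K_0$ that is at least $\log^{2/\epsilon}M$. The reduction takes quasi-polynomial time, and $\log T\le K^{2+\epsilon}$ for large $M$. Since $(1-\epsilon/2)/(2+\epsilon)\ge1/2-\epsilon/2$, the gap (4) is $\Omega(\log^{3/2-\epsilon/2}T)$. This exceeds $\log^{3/2-\epsilon}N$ for large $M$. $\square$

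## 6 $\log^{2-\epsilon}N$-hardness for disjunctive multicut

In Sect. 5, a recursion of depth $h$ produced a certified gap close to $\sqrt h$. For disjunctions, a different gadget produces a gap close to $h$.

Fix an integer $h\ge2$, and apply Fact 2 with $\eta=1/(2h^2)$. In this section, $H$ consists of internally disjoint paths between $s$ and $t$, one for each vertex $x$ of the label cover instance. The path of $x$ has $q$ edges, named $(x,1),\dots,(x,q)$, each of weight $p_x$. Define $G_0,\dots,G_h$ by substitution as before, now replacing every edge. These graphs are series-parallel. An edge of $G_i$ is a sequence of $i$ edges of $H$, and its weight is the product of their weights.

We generate a random *test set* $X$ of edges of $H$ as follows. Choose $f=yz\in\mathcal E$ uniformly. Independently, choose unbiased, pairwise independent signs $\xi_1,\dots,\xi_q\in\{-1,1\}$ from a sample space of size $O(q)$. Put
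$$X=\{(y,a):\xi_{\pi_f(a)}=1\}\cup\{(z,b):\xi_b=-1\}.$$
Each edge of $H$ belongs to $X$ with probability equal to its weight.

Let $X_1,\dots,X_h$ be independent test sets. For every $0\le i<h$ and every outcome of the first $i$ tests, create the clause $X_1\times\dots\times X_i$. Its members are edges of $G_i$, regarded as node pairs of $G_h$. For $i=0$, its only member is $\{s,t\}$.

**Lemma 9** *This reduction to pairwise instances has certified gap $h/(16\ln(2eh)+4)$ and running time $M^{O(h\log h)}$.*

*Proof* The running time follows from Fact 2.

Suppose that a labeling $\sigma$ satisfies all edges. Separate $s$ from $t$, and extend these two clusters recursively. If $e$ is split, cut the path of each $x$ in $H_e$ at the edge $(x,\sigma(x))$. If $e$ is not split, keep $H_e$ together. Since $\sum_xp_x=1$, this clustering costs 1. Each test set contains exactly one edge of the form $(x,\sigma(x))$, so all clauses are satisfied.

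Now suppose that the label cover value is at most $1/(2h^2)$, and fix any clustering of $G_h$. Let $w_i$ be the weight of the split edges of $G_i$. Let $n_i$ be the number of split pairs in $X_1\times\dots\times X_i$, so that $\mathbb E[n_i]=w_i$. Put $L=\ln(2eh)$. We will prove
$$\sum_{i=0}^{h-1}\Pr[n_i>0]\le(16L+4)\,w_h.\tag{5}$$
Assigning to each clause the probability of its outcome, divided by $16L+4$, then gives the required certificate.

*One step of the process.* Fix the first $i$ tests. Let $m(x,a)$ be the number of $e\in X_1\times\dots\times X_i$ for which the edge $(x,a)$ of $H_e$ is split, and let $m(x)=\sum_am(x,a)$. If $e$ is split, every path of $H_e$ has a split edge. Hence $m(x)\ge n_i$.

Fix also the edge $f=yz$ of test $i+1$. Then $n_{i+1}=\bar n_i+D$, where
$$\bar n_i=\frac{m(y)+m(z)}2,\qquad D=\frac12\sum_b\xi_b\Delta_b,\qquad\Delta_b=\sum_{a:\,\pi_f(a)=b}m(y,a)-m(z,b).$$
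The variable $D$ has mean zero, and $|D|\le\bar n_i$. The difference $\bar n_i-n_i$ is a nonnegative multiple of $1/2$, and its unconditional expectation is $w_{i+1}-w_i$. In particular, the sequence $w_i$ is nondecreasing.

When $n_i>0$, we classify step $i$ as follows. It is *large* if $\bar n_i>h/2$. It is *consistent* if it is not large and some $a$ has $m(y,a)>0$ and $m(z,\pi_f(a))>0$. Otherwise it is *good*.

Condition on the first $i$ tests, with $n_i>0$. Label each $x$ independently and uniformly from the nonempty list $\{a:m(x,a)>0\}$. If $f$ makes the step consistent, both of its lists have at most $h$ labels, so $f$ is satisfied with probability at least $1/h^2$. Thus the step is consistent with conditional probability at most $1/2$. By Markov's inequality, its unconditional probability of being large is at most $2w_h/h$. It follows that
$$\Pr[n_i>0]\le2\Pr[\text{step }i\text{ is good}]+4w_h/h.\tag{6}$$

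*Counting good steps.* Define $\Phi(x)=x\ln(eh/x)$ for $0<x\le h$, with $\Phi(0)=0$ and $\Phi(x)=h$ for $x>h$. This function is nonnegative and concave, and hence subadditive. Also $\Phi(x)\le Lx$ if $x=0$ or $x\ge1/2$. Therefore
$$\Phi(\bar n_i)\le\Phi(n_i)+L(\bar n_i-n_i).$$

Averaging over the signs, Jensen's inequality always gives $\mathbb E_\xi[\Phi(n_{i+1})]\le\Phi(\bar n_i)$. A good step gives more. No cancellation occurs in any $\Delta_b$, so $\sum_b|\Delta_b|=2\bar n_i$. Since the $\Delta_b$ are integers and the signs are pairwise independent,
$$\mathbb E_\xi[D^2]=\tfrac14\sum_b\Delta_b^2\ge\bar n_i/2.$$
Moreover, $0\le n_{i+1}\le2\bar n_i\le h$, and $\Phi''(x)=-1/x\le-1/(2\bar n_i)$ on $(0,2\bar n_i)$. Taylor's theorem yields
$$\mathbb E_\xi[\Phi(n_{i+1})]\le\Phi(\bar n_i)-\frac{\mathbb E_\xi[D^2]}{4\bar n_i}\le\Phi(\bar n_i)-\frac18.$$

Combining these inequalities, we obtain
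$$\mathbb E[\Phi(n_{i+1})]\le\mathbb E[\Phi(n_i)]+L(w_{i+1}-w_i)-\tfrac18\Pr[\text{step }i\text{ is good}].$$
Sum over $i$, using $\Phi(n_0)\le Lw_0$ and $\Phi\ge0$. The expected number of good steps is at most $8Lw_h$. Together with (6), this proves (5). $\square$

The upper bound in the next theorem is a routine use of Räcke's trees. We include it to show that the exponent 2 is exact.

**Theorem 3** *Disjunctive multicut and its soft version have $O(\log^2N)$-approximation algorithms. For every $0<\epsilon<1$, unless $\mathrm{NP}\subseteq\mathrm{QP}$, they have no $\log^{2-\epsilon}N$-approximation algorithm, even on series-parallel graphs.*

*Proof* For each tree of Fact 4, form a weighted set cover instance whose elements are the constraints. A tree edge, at its price, covers the constraints satisfied by its bipartition. In the soft version, each constraint can also be covered alone at its own weight. The common refinement of the bipartitions in a cover has objective value at most the cost of that cover.

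Apply Fact 4 to every cluster of an optimal clustering $\mathcal C$. Some tree has a set of edges, of price $O(\log n)\,w(\mathcal C)$, that separates all these clusters. Those edges cover every constraint satisfied by $\mathcal C$. Running greedy set cover on every tree and taking the best solution therefore gives an $O(\log n\log N)$-approximation.

For the lower bound, use Lemma 9 with $h=\lceil\log^{4/\epsilon}M\rceil$. Its time bound $T$ is quasi-polynomial, with $\log T=O(h^{1+\epsilon/4}\log h)$. For large $M$, its certified gap is at least $\log^{1-\epsilon/2}T$. Lemma 2 gives the gap $c_0\log^{2-\epsilon/2}T$, which exceeds $\log^{2-\epsilon}N$. The resulting graph is a disjoint union of copies of $G_h$. Joining them in series by edges of weight zero makes it series-parallel. $\square$

Replacing each positive hyperedge by a star changes its contribution by a factor of at most $k'-1$. The algorithm above thus gives an $O(k'\log^2N)$-approximation for hypergraph correlation clustering. By Theorem 1, the exponent of $k'$ in this bound is optimal unless $\mathrm{NP}\subseteq\mathrm{QP}$.

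## 7 Conditional superlogarithmic hardness for Steiner multicut

The Unique Games Conjecture (Khot 2002) states the following. For every $\eta>0$ there is $q$ such that, for label cover instances whose maps $\pi_f$ are permutations of $[q]$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$. A proof has been announced (OpenAI 2026). We keep the statement as a hypothesis.

**Theorem 4** *Assume the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. Then neither Steiner multicut nor hypergraph correlation clustering with $k'=2$ has an $O(\log N)$-approximation algorithm.*

*Proof* We add a root to the standard label-extended graph. The nodes are the root $t$ and all pairs $(x,a)$ of a vertex and a label. For $f=yz$ and $a\in[q]$, join $(y,a)$ to $(z,\pi_f(a))$ with weight $1/|\mathcal E|$. Join each $(x,a)$ to $t$ with weight $5\eta p_x$. For every $x$, require the set $\{t\}\cup(\{x\}\times[q])$ to be split.

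If a labeling $\sigma$ has value at least $1-\eta$, separating the nodes $(x,\sigma(x))$ from the rest meets all constraints. It costs at most $2\eta+5\eta=7\eta$.

Suppose that the value is at most $\eta$. For a node set $S$ avoiding $t$, let $c(S)$ be the weight of the edges leaving $S$, and put $S_x=\{a:(x,a)\in S\}$. We claim that $c(S)\ge1/8$ whenever $\sum_{x:S_x\ne\emptyset}p_x\ge1/2$.

Under this condition, at least half of the edges $f=yz$ have $S_y\ne\emptyset$ or $S_z\ne\emptyset$. If $c(S)<1/8$, fewer than an eighth of the edges have $\pi_f(S_y)\ne S_z$. Also $5\eta\sum_xp_x|S_x|<1/8$, so fewer than an eighth have $(|S_y|+|S_z|)/2>1/(5\eta)$. Hence at least a quarter of the edges satisfy $\pi_f(S_y)=S_z$ and $1\le|S_z|\le1/(5\eta)$. Independent uniform labels from the nonempty sets $S_x$ satisfy each of these edges with probability at least $5\eta$. The value is then at least $5\eta/4$, a contradiction.

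Apply Lemma 1 to $c$ and the sets $\{x\}\times[q]$, with distribution $p$. It gives a function $\nu$ of total value at least $1/16$. Every clustering costs at least $c(S)$, where $S$ is the complement of the cluster of $t$. Thus $\nu$ is a certificate for our rooted instance, and the certified gap is $1/(112\eta)$.

Lemma 2 now gives a polynomial-time reduction with gap $\Omega(\eta^{-1}\log N)$, with an absolute implied constant. Since $\eta$ can be any small constant, the theorem follows. $\square$

## 8 Conclusion

Requirement cut has no single-logarithmic approximation unless $\mathrm P=\mathrm{NP}$. Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, we also determined two exponents exactly: the exponent 1 of the rank for hypergraph correlation clustering, and the exponent 2 of the logarithm for disjunctive multicut.

Two gaps remain. Under the same assumption, the exponent for requirement cut lies between $3/2$ and $2$. Our construction stops at $3/2$ because it uses $K^2$ levels to obtain a gap close to $K$. For Steiner multicut, our bound depends on the Unique Games Conjecture and gives no exponent larger than 1. By Lemma 2, a quasi-polynomial reduction to rooted instances with running time $T$ and certified gap $\log^cT$ would raise that exponent to $1+c$.
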